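# Tight Limits of Double Regularization in Delay-Tolerant Constrained OCO with Arbitrary Additive Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online convex optimization (OCO) over $T$ slots with gradient feedback delayed by $\tau$ slots and $C$ long-term constraints of the form $g(x)+d_t$. The arrivals $d_t$ are bounded and strictly feasible but otherwise arbitrary, and the losses have total variation at most $\Delta_f$. In this setting, we determine up to constants the worst case of the larger of dynamic regret and constraint violation for the doubly regularized algorithm DTC-OCO, for every choice of constant step-sizes and equal initial decisions. Its two regularization weights matter only through $\alpha\tau+\eta$. The published tuning for time-varying constraints has linear regret, and the best tuning achieves order $\min\{T,\ \tau^{1/4}T^{3/4}+(\tau\Delta_fT^2)^{1/3}\}$. For each fixed $C\ge3$, we then show that the best dimension-free guarantee of any algorithm has order
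$$\min\Big\{T,\ \sqrt{\tau T}+\tau^{\frac{C}{3C+6}}T^{2/3}+(\tau\Delta_fT^2)^{1/3}\Big\}.$$
The lower bounds for DTC-OCO use scalar problems. The general lower bound uses nonsmooth losses in dimension polynomial in $T$.

## I. Introduction

OCO with long-term constraints is a standard model for network control with unknown costs and traffic. Wang, Liang, Dong, Boudreau, and Abou-zeid [1] proposed DTC-OCO for the case of multi-slot feedback delay. It combines a virtual queue, scaled by $\gamma$, with two regularizers of weights $\alpha$ and $\eta$. Its dynamic regret is $O(\tau^{1/2}T^{(1+\delta)/2}+T^\nu)$, where $T^\delta$ bounds the path length of the per-slot optimizers and $T^\nu$ bounds the squared variation of the constraints.

In the network application of [1], the constraints change only through the arrivals. Ordinary random or periodic traffic gives $\delta=\nu=1$, so the bound says nothing. This raises two questions. How well can DTC-OCO do under such traffic, and how much better can another algorithm do? Our contributions, for additive arrivals, are as follows.

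- We bound the worst case of DTC-OCO from both sides for all constant step-sizes, given equal initial decisions. Balancing the two regularizers gains at most a constant factor.
- We show that the choice $\gamma=1$ made in [1] gives linear dynamic regret, even for a fixed scalar loss. Retuning gives $\Theta(\tau^{1/4}T^{3/4})$ for fixed losses, and no tuning does better.
- We prove a high-dimensional lower bound for all randomized algorithms, and give a deterministic algorithm that matches it in $T$, $\tau$, and $\Delta_f$ for fixed $C\ge3$. For $C=2$, a factor $O(\log^{1/3}(2T))$ remains. We do not determine the optimal rate for $C=1$.

Section II reviews earlier work and Section III states the model. Section IV treats DTC-OCO and Section V treats general algorithms. Section VI returns to the network application, and Section VII concludes.

## II. Related Work

Dynamic regret under time-varying constraints was bounded in [2], [3], and more recently in [4], [5]. Delayed feedback is covered by [1], [6] with such constraints and by [7] without them. These regret bounds grow with the path length of the benchmark, and are at least linear when that length is linear.

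Additive perturbations were studied in [8], and constraints averaged over windows in [9], both against a fixed decision. The lookahead analysis of Lyapunov optimization [10] allows arbitrary arrivals but needs a known cost. For varying losses, the rate $\Delta_f^{1/3}T^{2/3}$ is due to [12], with noisy gradients and without delay or long-term constraints. A lower bound for a different specific constrained algorithm appears in [13].

Several of our tools are borrowed. The window drift argument follows [10], [11], and the bound on movement during a delay follows [14]. Counting sign changes is a standard device for delay equations [15]. Our general lower bound joins many copies of Nemirovski's hard function for parallel optimization [16], [17]. Our algorithm uses composite gradient steps [18], a grid in the spirit of Dudley's approximation of convex bodies [19], and a determinant count as in [20].

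## III. Constrained OCO with Multi-slot Delay and Arbitrary Arrivals

### A. Problem Formulation

Let $1\le\tau\le T$. In slot $t$, an agent picks $x_t$ from a compact convex set $\mathcal X_0$. The loss $f_t$ is convex, and the constraint function is
$$g_t(x)=g(x)+d_t\in\mathbb R^C,$$
where $g$ is convex and known. When choosing $x_t$, the agent has seen $d_s$ and a subgradient $\nabla_s=\nabla f_s(x_s)$ for each $s\le t-\tau$. Unmarked norms are Euclidean.

**Assumption 1** (as in [1]). Subgradients have norm at most $D$, and $\mathcal X_0$ has diameter at most $R$. The map $g$ is $\beta$-Lipschitz, and $\|g_t(x)\|\le G$. For each $t$, some $\tilde x_t\in\mathcal X_0$ satisfies $g_t(\tilde x_t)\preceq-\epsilon\mathbf 1$.

**Assumption 2.** $\sum_{t=2}^T\max_{x\in\mathcal X_0}|f_t(x)-f_{t-1}(x)|\le\Delta_f$.

The variation of the arrivals is not restricted.

### B. Performance Metrics

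Let $x_t^\star$ minimize $f_t$ over $\mathcal X_0$ subject to $g_t(x)\preceq0$. The dynamic regret and constraint violations are
$$\mathrm{RE}=\sum_{t=1}^T[f_t(x_t)-f_t(x_t^\star)],\qquad \mathrm{VO}^c=\sum_{t=1}^Tg_t^c(x_t).$$
The *worst case* of an algorithm is
$$\mathcal E=\sup\max\big\{\mathbb E\,\mathrm{RE},\ \mathbb E[\mathrm{VO}^1]^+,\dots,\mathbb E[\mathrm{VO}^C]^+\big\}.$$
The supremum is over instances of every dimension that satisfy both assumptions with $D=R=G=4\sqrt C$, $\beta=1$, and $\epsilon=1/2$. Our upper bounds hold for any values of these constants. Order notation hides only $C$ and these constants.

Because the arrivals are additive,
$$\sum_{t=1}^Tg_t(x_t)=\sum_{t>\tau}g_{t-\tau}(x_t)+\sum_{t\le\tau}g_{T-\tau+t}(x_t).\tag{1}$$
Serving every arrival $\tau$ slots late therefore adds at most $G\tau$ to the violation.

## IV. The Worst Case of DTC-OCO

### A. The Algorithm

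We write DTC-OCO in terms of the scaled queue $P_t=\gamma Q_t$. It starts from $P_\tau=v_\tau=0$ and $x_1=\dots=x_\tau$, and we treat this initial point as part of the instance. For $t>\tau$,
$$
\begin{aligned}
\lambda_t&=P_{t-1}+\gamma^2v_{t-1},\\
x_t&=\arg\min_{x\in\mathcal X_0}\ \nabla_{t-\tau}^\top x+\lambda_t^\top g_{t-\tau}(x)+\alpha\|x-x_{t-\tau}\|^2+\eta\|x-x_{t-1}\|^2,\\
v_t&=g_{t-\tau}(x_t),\qquad P_t=\max\{-\gamma^2v_t,\ P_{t-1}+\gamma^2v_t\}.
\end{aligned}
$$
The step-sizes $\alpha,\eta,\gamma>0$ may depend on $T$, $\tau$, and $\Delta_f$. Define
$$M=\alpha\tau+\eta,\qquad \Psi=\min\Big\{T,\ \frac{\tau T}{M}+\gamma T\sqrt M+\sqrt{MT\Delta_f}+\frac1{\gamma^2}\Big\}.$$

### B. Regret and Constraint Violation Bounds

We first bound the drift of the queue over a window.

**Lemma 1.** For any window $I=\{s+1,\dots,s+W\}\subseteq(\tau,T]$ and any $u\in\mathcal X_0$,
$$
\begin{aligned}
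&\sum_{t\in I}\big[\nabla_{t-\tau}^\top(x_t-u)+\alpha\|x_t-x_{t-\tau}\|^2\big]+\frac{\|P_{s+W}\|^2-\|P_s\|^2}{2\gamma^2}\\
&\qquad\le MR^2+3\gamma^2G^2W^2+P_s^\top\sum_{t\in I}g_{t-\tau}(u).
\end{aligned}\tag{2}
$$
Moreover, for a constant $c$ that depends only on $R,G,\epsilon$,
$$\max_t\|P_t\|\le c\,(D+\gamma\sqrt M+\gamma^2).\tag{3}$$

*Proof:* The queue update gives $P_t,\lambda_t\succeq0$ and $\|P_t-P_{t-1}\|\le\gamma^2G$. Hence $\|\lambda_t-P_s\|\le\gamma^2GW$ on $I$. It also gives $\|P_t\|^2\le\|P_{t-1}+\gamma^2v_t\|^2+\|\gamma^2v_t\|^2$, so
$$\frac{\|P_t\|^2-\|P_{t-1}\|^2}{2\gamma^2}\le\lambda_t^\top v_t+2\gamma^2G^2.$$
Strong convexity of the problem defining $x_t$ yields
$$
\begin{aligned}
&\nabla_{t-\tau}^\top(x_t-u)+\lambda_t^\top v_t+\alpha\|x_t-x_{t-\tau}\|^2\le\lambda_t^\top g_{t-\tau}(u)\\
&\quad+\alpha(\|u-x_{t-\tau}\|^2-\|u-x_t\|^2)+\eta(\|u-x_{t-1}\|^2-\|u-x_t\|^2).
\end{aligned}
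$$
The second line sums over $I$ to at most $MR^2$. Combining these bounds proves (2).

If $u$ is the average of points $u_t$, $t\in I$, then convexity and additivity give
$$\sum_{t\in I}g_{t-\tau}(u)\preceq\sum_{t\in I}g_{t-\tau}(u_t).\tag{4}$$
Take $u_t=\tilde x_{t-\tau}$. By (2), $\|P_{s+W}\|\le\|P_s\|$ whenever
$$\|P_s\|\ge(DR+MR^2/W+3\gamma^2G^2W)/\epsilon.$$
The norm changes by at most $\gamma^2GW$ within a window, so it never exceeds this threshold plus $2\gamma^2GW$. Setting $W=\lceil\sqrt M/\gamma\rceil$ proves (3). ∎

**Lemma 2.** DTC-OCO satisfies $\mathrm{RE}=O(\Psi)$ and $\mathrm{VO}^c=O(\Psi)$.

*Proof:* We may assume $M\ge\tau$ and $M(\gamma^2+\Delta_f/T)\le1$, since otherwise $\Psi=T$. Then $\tau\le M\le\gamma^{-2}$, and (3) gives $\|P_t\|,\|\lambda_t\|=O(1)$. Since $\gamma^2v_t\preceq P_t-P_{t-1}$, identity (1) gives $\mathrm{VO}^c=O(\gamma^{-2})$.

We next show that
$$D\|x_t-x_{t-\tau}\|-\alpha\|x_t-x_{t-\tau}\|^2\le O(\tau/M).\tag{5}$$
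If $\eta<2\alpha\tau$, the left side is at most $D^2/(4\alpha)\le3D^2\tau/(4M)$. Suppose instead that $\eta\ge2\alpha\tau$. Comparing $x_t$ with the feasible point $(\alpha x_{t-\tau}+\eta x_{t-1})/(\alpha+\eta)$ gives
$$\|\alpha(x_t-x_{t-\tau})+\eta(x_t-x_{t-1})\|\le D+\beta\|\lambda_t\|=O(1).$$
Thus $b=\max_t\|x_t-x_{t-1}\|$ satisfies $\eta b\le\alpha\tau b+O(1)$. Hence $b=O(1/M)$, and (5) follows.

Now split $(\tau,T]$ into windows of length $W$, the last possibly shorter. In each window, let $u$ be the average of the points $x^\star_{t-\tau}$. By (4), the last term of (2) is nonpositive. By convexity, $\sum_If_{t-\tau}(u)$ exceeds $\sum_If_{t-\tau}(x^\star_{t-\tau})$ by at most $W$ times the loss variation in that window.

We use $f_{t-\tau}(x_{t-\tau})-f_{t-\tau}(u)\le\nabla_{t-\tau}^\top(x_{t-\tau}-u)$ together with (5), and sum (2) over the windows. The queue terms telescope, leaving
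$$\mathrm{RE}\le O\big(\tau+\tau T/M+M+MT/W+W(\gamma^2T+\Delta_f)\big).$$
Choosing $W=\big\lceil\sqrt{M/(\gamma^2+\Delta_f/T)}\big\rceil$ completes the proof. ∎

Each term of $\Psi$ is attained by a scalar example.

**Theorem 3.** For all $\alpha,\eta,\gamma>0$ and $C\ge1$, DTC-OCO has $\mathcal E=\Theta(\Psi)$.

*Proof:* By Lemma 2, only the lower bound remains. Take $\mathcal X_0=[0,1]$ and $x_t=0$ for $t\le\tau$. Steps 2 and 4 use one constraint $d_t-x$, with price $\lambda_t$. All other constraints are identically $-1$ and do not affect the decisions. In the other steps, we put $\lambda_t=0$. Then
$$x_t=\operatorname{clip}_{[0,1]}\frac{\alpha x_{t-\tau}+\eta x_{t-1}+(\lambda_t-\nabla_{t-\tau})/2}{\alpha+\eta}.$$
The weighted average $m_t=\big(\alpha\sum_{k=0}^{\tau-1}x_{t-k}+\eta x_t\big)/M$ has two properties.

- **(a)** The increment $m_t-m_{t-1}$ lies between $0$ and $(\lambda_t-\nabla_{t-\tau})/(2M)$. It equals the latter when no clipping occurs.
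- **(b)** On any interval, the sums of $m_t$ and $x_t$ differ by at most $\tau$.

*Step 1: slow start.* Let $f_t(x)=1-x$. The regret is at least $\tau$. It is also at least $\sum_{t\ge\tau}(1-m_t)$, where $m_t\le\min\{1,(t-\tau)/(2M)\}$ by (a). Hence $\mathrm{RE}=\Omega(\min\{T,\tau+M\})$.

*Step 2: slow price.* Suppose $\gamma\le1$, since otherwise Step 1 covers the term $\gamma^{-2}$. Let $f_t(x)=x$. Set $d_t=1/2$ in the last $n=\min\{T,\lfloor\gamma^{-2}\rfloor\}$ slots and $d_t=0$ before them. By induction, $\lambda_t\le\gamma^2(n+1)/2\le1$ and $x_t=0$ throughout. The violation is $n/2$.

By Steps 1 and 2, we may now assume $T\ge c_0(\tau+M+\gamma^{-2})$ for a large absolute constant $c_0$.

*Step 3: oscillation at a kink.* Let $f_t(x)=a|x-\frac12|$, where $a=1$ if $\alpha\le1/4$ and $a=1/4$ otherwise. Write $\xi_t=x_t-\frac12$. Let $\sigma(\xi)$ be $1$ for $\xi>0$ and $-1$ otherwise, and take $\nabla_t=a\sigma_t$ with $\sigma_t=\sigma(\xi_t)$. With $\theta=\alpha/(\alpha+\eta)$, $h=a/(2\alpha)$, and $F(\xi)=\xi-h\sigma(\xi)$,
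$$\xi_t=\operatorname{clip}_{[-1/2,1/2]}\big((1-\theta)\xi_{t-1}+\theta F(\xi_{t-\tau})\big).$$

We claim that every completed run of equal signs lasts at least $\tau$ slots. The first run does so by initialization. Let $t_1$ be the first slot with $\xi_{t_1}>0$, if there is one. By induction, $\xi_t$ is nondecreasing up to $t_1$. The crossing forces $F(\xi_{t_1-\tau})>0$, so $\xi_t\in(-h,0]$ for $t_1-\tau\le t<t_1$.

The map $F$ exchanges $(-h,0]$ and $(0,h]$. Thus all later iterates stay in $(-h,h]$, and for $t\ge t_1$, the relation $\sigma_{t-\tau}=-\sigma_{t-1}$ implies $\sigma_t=\sigma_{t-1}$. If the previous run lasted at least $\tau$ slots and the current one is still shorter than $\tau$, then slot $t-\tau$ lies in the previous run. The current run therefore continues, which proves the claim.

It follows that there are at least $(T-2\tau)/(2\tau)$ disjoint blocks of $\tau$ slots on which $\sigma_{t-\tau}$ is constant. Within such a block there are two cases.

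- If $\alpha\le1/4$, then $h\ge2$. So $\xi_t$ moves in one direction by at least $\theta h/2\ge1/(4M)$ per slot until it reaches $\pm\frac12$.
- If $\alpha>1/4$, then $h<1/2$ and clipping never occurs. So $m_t-\frac12$ moves in one direction by $1/(8M)$ per slot.

In either case, the absolute values of that sequence, over the block and the preceding slot, sum to $\Omega(\tau\min\{1,\tau/M\})$. Since $\sum_{t\ge\tau}|m_t-\frac12|\le\sum_t|\xi_t|$, we obtain
$$\mathrm{RE}=\Omega(T\min\{1,\tau/M\}).$$
We may therefore also assume $M\ge\tau$.

*Step 4: wasted service.* Let $W=\lceil c_1(\sqrt M/\gamma+\tau)\rceil$, $a=\min\{1,M/(4W)\}$, and $f_t(x)=ax$. The arrivals alternate between $W$ slots at $1/2$ and $W$ slots at $0$.

Apply (3) with $D=a$, noting that $a/\gamma^2\le\sqrt M/\gamma$. For a large absolute constant $c_1$, we get $\tau\le W/32$ and $\sum v_t\le W/32$ on every interval.

In a phase with $d_{t-\tau}=1/2$, the decisions thus sum to at least $W/2-W/32$. By (b), some $m_t$ in this phase is at least $7/16$. By (a), $m_t$ falls by at most $aW/M\le1/4$ in $2W$ slots. So $m_t\ge3/16$ throughout the next phase, where the decisions sum to at least $3W/16-W/32$.

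Each full period therefore has $\sum(x_t-d_{t-\tau})\ge W/8$. Since $T/W$ is large when $c_0$ is large,
$$\mathrm{RE}=a\sum_t(x_t-d_t)=\Omega(aT)=\Omega(T\min\{1,\gamma\sqrt M\}).$$

*Step 5: changing losses.* For $\Delta_f>0$, let $W=\lceil\sqrt{MT/\Delta_f}\rceil+8\tau$ and $a=\min\{1,M/(4W)\}$. If $2W>T$, then $\sqrt{MT\Delta_f}=O(M)$ and Step 1 suffices.

Otherwise, alternate the losses $ax$ and $a(1-x)$ every $W$ slots. Their variation is at most $aT/W\le\Delta_f$. By (a), $|m_{t+W}-m_t|\le1/8$. By (b), each period has regret at least $a(7W/8-2\tau)\ge aW/2$. No slot has negative regret, so $\mathrm{RE}=\Omega(\min\{T,\sqrt{MT\Delta_f}\})$. ∎

### C. Discussion on the Step-Sizes

**Corollary 4.** If $\gamma=1$, then for all $\alpha,\eta$ there is a scalar instance with a fixed loss on which $\mathrm{RE}=\Omega(T)$. Over all step-sizes,
$$\inf_{\alpha,\eta,\gamma}\mathcal E=\Theta(\min\{T,\rho_0\}),\qquad\rho_0=\tau^{1/4}T^{3/4}+(\tau\Delta_fT^2)^{1/3}.$$

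*Proof:* The first statement follows from Steps 1, 3, and 4. For the second, the terms of $\Psi$ satisfy
$$\frac{\tau T}M\,(\gamma T\sqrt M)^2\,\gamma^{-2}=\tau T^3,\qquad\frac{\tau T}M\,\big(\sqrt{MT\Delta_f}\big)^2=\tau\Delta_fT^2,$$
so their sum is $\Omega(\rho_0)$. The choice $M=\tau T/\rho_0$, $\gamma^2=1/\rho_0$ makes each term at most $\rho_0$. ∎

**Remark 1.** For fixed $M$, either regularization weight can be made arbitrarily small without changing the order of $\mathcal E$. This is a worst-case statement. It does not exclude the gains seen on the simulated instances of [1].

## V. The Worst Case of the Best Algorithm

Throughout this section, $C\ge2$ and
$$\rho=\sqrt{\tau T}+\tau^{\frac C{3C+6}}T^{2/3}+(\tau\Delta_fT^2)^{1/3}.$$

### A. Lower Bound

We hide a separate optimization problem at each possible arrival vector. The arrivals form a martingale, so serving them early or late brings no expected first-order gain.

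For an integer $L\ge1$, put
$$a=\frac1{16L^2},\qquad N=a^{-2},\qquad\omega=\frac a{3N},\qquad\mathcal P=\tfrac1{2L}\mathbb Z^C\cap[0,1]^C.$$
The *zone* of a site $p\in\mathcal P$ is $\{y:\|y-p\|^2<a\}$. Distinct zones are disjoint.

A decision is $x=(y,z)$, where $y\in[0,2]^C$ and $\|z\|\le1$. The coordinates of $z$ are $z_{pij}$, for $p\in\mathcal P$, $1\le i\le N$, and $1\le j\le n_0$. For each $(p,i)$, draw an independent uniform *secret* index $j(p,i)$. Set $o_{pij}=i\omega$ if $j=j(p,i)$, and $o_{pij}=a$ otherwise. Define
$$f(y,z)=\|y\|^2+\max\Big\{-a,\ \max_{p,i,j}\big[z_{pij}-o_{pij}-\|y-p\|^2\big]\Big\},\qquad g_t(x)=d_t-y.$$

The function $f$ is a maximum of $\|y\|^2-a$ and affine functions, so it is convex. The feedback is the gradient of the first active piece in a fixed order. Assumption 1 holds whenever $d_t\in\mathcal P$.

For $d_t=p$, the optimal value is $\|p\|^2-a$. It cannot be lower, because $y\succeq p\succeq0$. It is attained at $y=p$, with $z=-a$ on the $N$ secret coordinates of $p$ and $z=0$ elsewhere.

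We compare the real run with an *ideal run*. Let $k_p(t)$ be the largest number of slots up to $t-\tau$, pairwise at least $\tau$ apart, whose decisions lie in the zone of $p$, capped at $N$. The ideal run answers $x_t$ from a modified function. This function keeps the secret offsets with $i\le k_p(t)$. If $y_t$ lies in the zone of $p$, it also keeps the one with $i=k_p(t)+1$. All other offsets are reset to $a$.

The arrivals come in $S$ stages of length $W\le\tau N/2$, with $SW\le T$. They equal $p_k$ in stage $k$ and remain at $p_S$ afterwards. Call stage $k$ *unprepared* if, in the ideal run, fewer than $N/2$ earlier decisions lie in the zone of $p_k$.

**Lemma 5.** Let $p_1,\dots,p_S$ be a martingale in $\mathcal P$, independent of the secrets. For some $n_0$ polynomial in $T$ and $L$, every algorithm satisfies
$$\mathbb E\,\mathrm{RE}+2\,\mathbb E\sum_cp_S^c\,\mathrm{VO}^c\ge\max\Big\{\frac{aW}2\,\mathbb E\,\#\{\text{unprepared stages}\},\ \mathbb E\sum_t\|y_t-d_t\|^2\Big\}-\frac a4,$$
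where the right side refers to the ideal run.

*Proof:* A decision in the zone of $p$ at slot $t$ implies $k_p(t+\tau)\ge\min\{N,k_p(t)+1\}$. Hence the ideal feedback available at slot $t$ involves only secrets with $i\le k_p(t)$. We may draw each secret when it first meets this condition. The remaining secrets are then uniform and independent of $x_t$.

At most $9/\omega^2$ coordinates of $z_t$ have magnitude $\omega/3$ or more. Let $\mathcal G$ be the event that, in every slot $t$, all secret coordinates with $i>k_p(t)$ have magnitude below $\omega/3$. Then
$$\Pr(\mathcal G^c)\le\frac{9T|\mathcal P|N}{\omega^2n_0}\le\frac a{16CT}$$
for a suitable $n_0$.

On $\mathcal G$, no piece whose offset was reset is active at $x_t$, in either function. Outside its own zone, such a piece is strictly below $\|y_t\|^2-a$. Inside that zone, it is strictly below the secret piece $k_p(t)+1$. By induction on $t$, the two runs coincide on $\mathcal G$.

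In the real run, define
$$\ell_t=f(x_t)-f(x_t^\star)+2d_t^\top(d_t-y_t).$$
The piece $\|y\|^2-a$ gives $\ell_t\ge\|y_t-d_t\|^2\ge0$. On $\mathcal G$, whenever $k_{d_t}(t)<N$, the last secret piece of site $d_t$ gives
$$\ell_t\ge a-N\omega-\omega/3\ge a/2.$$
This applies throughout an unprepared stage, because the stage itself adds at most $N/2$ to the count.

Before expectations are taken, both quantities in the maximum are at most $4CT$. So $\mathbb E\sum_t\ell_t$ is at least the claimed right side. Finally, $y_t$ does not depend on future arrivals, so $\mathbb E[(d_T-d_t)^\top(d_t-y_t)]=0$. Thus $\mathbb E\sum_t\ell_t$ equals the left side. ∎

**Theorem 6.** Let $\Gamma=\sum_{k=1}^Tk^{-C/2}$. Every randomized algorithm has
$$\mathcal E=\Omega\Big(\min\big\{T,\ \sqrt{\tau T}+\Gamma^{-1/3}\tau^{\frac C{3C+6}}T^{2/3}+(\tau\Delta_fT^2)^{1/3}\big\}\Big).$$

*Proof:* The left side of Lemma 5 is at most $(2C+1)\mathcal E$. We prove the three terms separately.

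*Delay.* A single stage with $p_1=0$ is unprepared. On any horizon $W\le\tau N/2$, it therefore forces expected regret at least $aW/4$. Taking $L=\lceil(T/\tau)^{1/4}\rceil$ and $W=T$ gives $\Omega(\sqrt{\tau T})$.

*Loss variation.* We may assume $\Delta_f\ge\sqrt{\tau/T}$, since otherwise the first term dominates. Take $L=\lceil(T/(\tau\Delta_f))^{1/6}\rceil$ and $d_t=0$, and redraw all secrets every $\tau N/2$ slots. A redraw changes $f$ by at most $a$ at any point, so the total variation is at most $2a^3T/\tau\le\Delta_f$.

Within one period, feedback from earlier periods acts as internal randomness that is independent of the new secrets. The single-stage bound thus applies to every period. The total expected regret is at least $aT/4=\Omega(\min\{T,(\tau\Delta_fT^2)^{1/3}\})$.

*Arrivals.* Keep the secrets fixed and set
$$b=\lceil\tau^{\frac1{C+2}}\rceil,\quad J=\lceil6b\sqrt\Gamma\rceil,\quad L=\Big\lfloor\Big(\frac{TJ^2}{8\tau}\Big)^{1/6}\Big\rfloor,\quad S=\Big\lfloor\frac{L^2}{16CJ^2}\Big\rfloor.$$
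We must prove a bound of order $(\tau/J^2)^{1/3}T^{2/3}$. If $S=0$, then $T=O(\tau J^4)$ and this quantity is $O(\sqrt{\tau T})$. So assume $S\ge1$, and take $W=\tau N/2$. Then $SW\le T$.

Start a random walk at $\frac12\mathbf1$ with steps uniform on $\frac1{2L}\{-J,\dots,J\}^C$, and freeze it when it leaves $[\frac14,\frac34]^C$. This is a martingale in $\mathcal P$. By Kolmogorov's inequality, it freezes within $S$ steps with probability at most $4CSJ^2/L^2\le1/4$.

We use the following bound [21, Eq. (5)]: a sum of $k$ independent variables, each uniform on $\ell\ge2$ consecutive integers, has all point probabilities below $2\sqrt{2/\pi}/(\ell\sqrt k)$. Hence the unfrozen walk is at any given site after $k$ steps with probability at most $(J\sqrt k)^{-C}$.

Call a stage *fresh* if its site is farther than $2b\sqrt a=b/(2L)$ from all earlier sites. A stage fails to be fresh with probability at most
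$$\tfrac14+(2b+1)^C\Gamma J^{-C}\le\tfrac12.$$

Let $F$ count the slots of the ideal run with $\|y_t-d_t\|\ge b\sqrt a$. Any decision in the zone of a later fresh stage is counted by $F$. Given the past, a decision lies in the zone of a later fresh stage with probability at most $\Gamma J^{-C}\le b^{-C}$. Fresh stages have disjoint zones, so
$$\frac N2\,\mathbb E\,\#\{\text{fresh stages that are prepared}\}\le b^{-C}\,\mathbb EF.$$

Thus either the expected number of unprepared stages is at least $S/4$, or $\mathbb EF\ge SNb^C/8$. In the second case,
$$\mathbb E\sum_t\|y_t-d_t\|^2\ge aSNb^{C+2}/8\ge aSN\tau/8.$$
In both cases, the maximum in Lemma 5 is at least
$$aSN\tau/16=\tau L^2S=\Omega\big((\tau/J^2)^{1/3}T^{2/3}\big).\qquad∎$$

### B. The Buffer-and-Probe Algorithm

The algorithm averages arrivals that are far from its current operating region. It serves nearby arrivals from a grid of solutions, which it learns in parallel while waiting for feedback. It needs to know $T$, $\tau$, $\Delta_f$, $D$, $R$, and $G$.

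*Normalization.* After shifting $g$ and rescaling, assume $D=R=1$ and $\|g(x)\|,\|d_t\|\le1$. Play arbitrarily in the first $\tau$ slots. Afterwards, rename $d_{t-\tau}$ as $d_t$, so that the current arrival is known. By (1) and Assumption 2, this costs $O(\tau)$ in violation and $O(\tau+\tau\Delta_f)$ in regret.

Let $Z=\{(x,y):x\in\mathcal X_0,\ g(x)+y\preceq0\}$, and let $Y$ be its projection on $y$. The algorithm plays pairs $(x_t,y_t)\in Z$, so $g_t(x_t)\preceq d_t-y_t$. The benchmark loss is $\phi_t(d_t)$, where
$$\phi_t(y)=\min\{f_t(x):(x,y)\in Z\}$$
is convex on $Y$.

*Threads.* A thread has a compact convex domain $Z'\subseteq Z$ and a known continuous convex penalty $\Pi(y)$. Its first iterate minimizes $\Pi$ on $Z'$. When the gradient $\nabla^k$ at its $k$th iterate arrives, it computes
$$(x^{k+1},y^{k+1})\in\arg\min_{Z'}\ (\nabla^k)^\top x+\Pi(y)+\tfrac{\sqrt k}2\|x-x^k\|^2.$$

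*Groups.* A group of $\kappa$ threads handles its calls in rounds of $\kappa+\tau$, with one call per slot in which it is used. In round $k$, the first $\kappa$ calls are *probes*, which play the $k$th iterates of the threads in turn. Each remaining call plays the average of the first $k$ iterates of a requested thread. All probe gradients arrive before the next round begins.

*Parameters.* We may assume $\rho\le T$. Set
$$K=12C^22^C,\quad J=\big\lfloor\min\{\tau^{\frac1{C+2}},T/\rho\}\big\rfloor,\quad B=\Big\lceil\frac{\tau T^2}{\rho^2J^2}\Big\rceil+2CK,$$
$$W=J^2B,\qquad H=J\sqrt{\tau/B},\qquad\Lambda=12CB.$$
Note that $B>\tau$.

*Epochs.* An epoch has a center $q$ and a nonsingular matrix $A=[a_1,\dots,a_C]$. Its *stencil* consists of the $2C$ points $q\pm a_i$. We write $\hat y=A^{-1}(y-q)$. Initially $q=-2\cdot\mathbf1$ and $A=I$. Each epoch proceeds as follows.

1. **Calibration.** Start a group with one thread, with domain $Z\cap\{y=q\}$ and $\Pi=0$, and call it for $B$ slots. With $k_0=\lfloor B/(\tau+1)\rfloor$, form the known convex function
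$$\chi(y)=\min_{x:(x,y)\in Z}\frac1{k_0}\sum_{k\le k_0}(\nabla^k)^\top(x-x^k).$$
Choose $\lambda\in\partial\chi(q)$.

2. **Service.** Set $\mu=r=0$. Start a second group with one thread for each $w\in J^{-1}\mathbb Z^C\cap[-K-1,K+1]^C$. Its domain is $Z\cap\{\|\hat y\|_\infty\le K\}$, and its penalty is
$$\Pi_w(y)=-\lambda^\top y+\tfrac H2\|\hat y-w\|^2.$$
If $\|\hat d_t\|_\infty>K$, the slot is *far* and the first group is called. Otherwise the slot is *near*, and the second group is called with a request for the $w$ nearest to $\hat d_t+\mu$. After a near slot, update
$$r\leftarrow r+\hat d_t-\hat y_t,\qquad\mu\leftarrow\operatorname{clip}_{[-1,1]^C}\big(\mu+J^{-2}(\hat d_t-\hat y_t)\big).$$

3. **Update.** End the epoch when it has $B$ far slots, or $\|r\|_1\ge B$, or its length reaches $W$. Let $i^*$ maximize $\sum_{\rm far}|\hat d_t^{\,i}|$. Put $\sigma_t=\operatorname{sign}\hat d_t^{\,i^*}$ in far slots and $\sigma_t=0$ in all others. With sums over the epoch, the next state is
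$$q'=q+\frac1\Lambda\sum_t(d_t-y_t),\qquad a_i'=\frac{a_i}2+\frac{\mathbb 1\{i=i^*\}}\Lambda\sum_t\sigma_t(d_t-q).$$

### C. Regret and Constraint Violation Bounds

Within an epoch, let $f$ and $\phi$ be the loss and value function of its first slot. Let $\zeta$ be the loss variation from that slot to the first slot of the next epoch, or to slot $T$ for the last epoch. The *gap* of a call is $f(x_t)+\Pi(y_t)-\min_{Z'}(f+\Pi)$, for the thread actually played.

**Lemma 7.** For all $n$ and $(x,y)\in Z'$, a thread satisfies
$$\sum_{k\le n}\big[(\nabla^k)^\top(x^k-x)+\Pi(y^k)-\Pi(y)\big]\le2\sqrt n.\tag{6}$$
In $n$ calls to a group with $\kappa=O(\tau)$ threads, there are at most $\kappa(1+n/\tau)$ probes, and the gaps sum to $O(\tau+\sqrt{\tau n}+\zeta n)$.

*Proof:* Optimality of the update gives
$$(\nabla^k)^\top(x^k-x)+\Pi(y^{k+1})-\Pi(y)\le\tfrac{\sqrt k}2\big(\|x-x^k\|^2-\|x-x^{k+1}\|^2\big)+\tfrac1{2\sqrt k}.$$
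Summing and using $\Pi(y^1)\le\Pi(y^{n+1})$ proves (6).

Every loss in the epoch is within $\zeta$ of $f$, so
$$f(x)\ge f(x^k)+(\nabla^k)^\top(x-x^k)-2\zeta.\tag{7}$$
Hence the first $k$ iterates have total gap at most $2\sqrt k+2\zeta k$, and their average has gap at most $2/\sqrt k+2\zeta$. Summing over the $\lceil n/(\kappa+\tau)\rceil$ rounds proves the remaining claims. ∎

The next lemma shows that the stencil stays feasible and grows after many far slots. Let $\mathcal S$ be the set of calibration and far slots of the epoch. In these slots, $y_t=q$.

**Lemma 8.** The update has the following properties.

1. Each new stencil point is a convex combination of $q$, the old stencil, and the $d_t$ with $t\in\mathcal S$. Averaged over the new stencil, each such $d_t$ has weight $1/\Lambda$, and each old stencil point has weight at most $1/(2C)$.
2. The ratio $|\det A'|/|\det A|$ is at least $2^{-C}$. It is at least $2$ if the epoch has $B$ far slots.

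*Proof:* We have $|\mathcal S|\le2B$ and $\|r\|_1\le B+2CK\le2B$. Moreover,
$$q'\pm a_i'=q+\sum_{t\in\mathcal S}\frac{1\pm\sigma_t\mathbb 1\{i=i^*\}}\Lambda(d_t-q)+\sum_j\frac{r_j}\Lambda a_j\pm\frac{a_i}2.$$
Assign weight $|r_j|/\Lambda$ to $q+\operatorname{sign}(r_j)a_j$. All weights on points other than $q$ are then nonnegative and total at most $6B/\Lambda+1/2\le1$. After averaging, the terms with $\sigma_t$ cancel. An old stencil point has average weight at most $1/(4C)+2B/\Lambda\le1/(2C)$.

By the rank-one determinant formula, the ratio in part 2 equals
$$2^{-C}\Big(1+\frac2\Lambda\sum_{\rm far}|\hat d_t^{\,i^*}|\Big).$$
With $B$ far slots, the sum is at least $BK/C=2^C\Lambda$. ∎

By induction, every stencil lies in the convex set $Y\cap[-3,1]^C$, and $A$ stays nonsingular. Thus $q$ is interior to $Y$, and the subgradient $\lambda$ exists.

Let $U$ and $U'$ be the averages of $\phi$ over the old and new stencils. We use these averages as a potential.

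**Lemma 9.** An epoch of length $n\ge B$ satisfies
$$\sum_t[f_t(x_t)-\phi_t(d_t)]+\Lambda(U'-U)\le-H\|r\|_1+\frac{HB}{C+1}+O\Big(\frac{Hn}{J^2}+\zeta W\Big).$$

*Proof:* Put $h(y)=\phi(y)-\phi(q)-\lambda^\top(y-q)$, so that $h(q)=0$. Averaging (7) over the calibration iterates gives $\phi(y)\ge\phi(q)+\chi(y)-2\zeta$. By (6), $\chi(q)\ge-2/\sqrt{k_0}$. Hence $h\ge-e_0$ on $Y$, where $e_0=2/\sqrt{k_0}+2\zeta$.

Apply Jensen's inequality to $h$ with the weights of Lemma 8. Raising the weights of the old stencil points to $1/(2C)$ loses at most $e_0$. This gives
$$\Lambda(U'-U)\le\sum_t\lambda^\top(d_t-y_t)+\sum_{t\in\mathcal S}h(d_t)+\Lambda e_0,\tag{8}$$
where $\Lambda e_0=O(\sqrt{\tau B}+\zeta B)$.

For $t\in\mathcal S$,
$$f(x_t)-\phi(d_t)+\lambda^\top(d_t-y_t)+h(d_t)=\mathrm{gap}_t.\tag{9}$$

For a near slot, let $w$ be the thread played and set $e_t=w-\hat d_t-\mu_t$. The optimal pair for $d_t$ lies in this thread's domain. Also,
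$$\tfrac12\|\hat y_t-w\|^2-\tfrac12\|\hat d_t-w\|^2\ge\mu_t^\top(\hat d_t-\hat y_t)-\tfrac12\|e_t\|^2.$$
Comparing with that optimal pair yields
$$f(x_t)-\phi(d_t)+\lambda^\top(d_t-y_t)\le\mathrm{gap}_t+\tfrac H2\|e_t\|^2-H\mu_t^\top(\hat d_t-\hat y_t).\tag{10}$$

The second group has $O(J^C)=O(\tau/J^2)$ threads. By Lemma 7 and $n>\tau$, it makes $O(n/J^2)$ probes. We have $\|e_t\|^2=O(1)$ at a probe and $\|e_t\|^2\le C/J^2$ otherwise. Thus $\sum\|e_t\|^2=O(n/J^2)$.

The update of $\mu$ is projected gradient ascent with step $J^{-2}$. Telescoping the squared distance to $\operatorname{sign}(r)$ gives
$$\sum_{\rm near}\mu_t^\top(\hat d_t-\hat y_t)\ge\|r\|_1-O(J^2+n/J^2).$$
Here $J^2\le n/J^2$, because $J^4\le J^{C+2}\le\tau$.

Adding (8)–(10) and applying Lemma 7 to both groups, we obtain
$$\sum_t[f(x_t)-\phi(d_t)]+\Lambda(U'-U)\le-H\|r\|_1+O(\sqrt{\tau n}+Hn/J^2+\zeta n).$$
Replacing $f,\phi$ by $f_t,\phi_t$ in the sum costs at most $2\zeta n$, and $n\le W$. Finally, $\tau n=(HB)(Hn/J^2)$. By the arithmetic–geometric mean inequality, the term $O(\sqrt{\tau n})$ is at most $HB/(C+1)+O(Hn/J^2)$. ∎

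**Theorem 10.** For $C\ge2$, Buffer-and-Probe has $\mathrm{RE}=O(\rho)$ and $\mathrm{VO}^c=O(\rho)$.

*Proof:* Lemmas 8 and 9 also hold if an epoch is cut off and the update is applied at that slot. Therefore, at any time, $\sum(d_t-y_t)$ equals $\Lambda$ times a difference of two points in $[-3,1]^C$. This gives $\mathrm{VO}^c=O(B)$.

Let $E_1$, $E_2$, and $E_3$ count the epochs ended by far slots, by $\|r\|_1\ge B$, and by length, with ties broken arbitrarily. Clearly $E_3\le T/W$. Hadamard's inequality gives $|\det A|\le(2\sqrt C)^C$, so Lemma 8 implies
$$E_1\le C(E_2+E_3)+O(1).$$
The total number of epochs is thus at most $(C+1)(E_2+E_3)+O(1)$.

Now sum Lemma 9 over the epochs. A last epoch shorter than $B$ costs at most $B$. The potential terms sum to at least $-\Lambda(1+2\Delta_f)$, since each $\phi_t$ has range at most $1$ and changes by at most $\zeta$ between epochs. The terms $-H\|r\|_1$ total at most $-HBE_2$, which cancels the part of the epoch costs that depends on $E_2$. Using $HB=\sqrt{\tau W}$ and $H/J^2=\sqrt{\tau/W}$, we find
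$$\mathrm{RE}\le O\big(B+W\Delta_f+T\sqrt{\tau/W}+\sqrt{\tau W}\big).$$

Our parameters give $W=\Theta(\tau T^2/\rho^2)=O(T)$ and $B=O(\tau+\tau^{C/(C+2)}T^2/\rho^2)$. By the definition of $\rho$, every term above is $O(\rho)$. The cost of the normalization is absorbed as well. ∎

### D. Discussion on the Optimal Rate

For $C\ge3$ we have $\Gamma\le3$, and for $C=2$ we have $\Gamma\le1+\ln T$. Theorems 6 and 10, with the trivial bound $O(T)$, give the following.

**Corollary 11.** For fixed $C\ge3$, the infimum of $\mathcal E$ over all algorithms is $\Theta(\min\{T,\rho\})$. For $C=2$, the same holds within a factor $O(\log^{1/3}(2T))$.

**Remark 2.** For $C\ge3$ and bounded $\tau$ and $\Delta_f$, the best tuning of DTC-OCO misses the optimal rate by a factor $\Theta(T^{1/12})$. A gap of at least this order also holds for $C\le2$. For $C=1$, apply Theorem 10 after adding a slack constraint.

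**Remark 3.** With $J=1$, Buffer-and-Probe only averages arrivals over windows, and the bound in the proof of Theorem 10 has delay exponent $1/3$. Probing many nearby solutions during the delay lowers the exponent in the arrival term to $C/(3C+6)$. Theorem 6 shows that the loss variation term allows no such saving.

## VI. Application to Network Resource Allocation

The network model of [1], [2] has a linear map $g$, determined by the topology, and one constraint per node. Its physical queues follow $q_{t+1}=[q_t+g_t(x_t)]^+$. If they start empty, each backlog is the largest violation over an interval that ends at the current slot.

The violation bounds in Lemma 2 and Theorem 10 come from bounded telescoping quantities, so they hold on every interval. Under Assumptions 1 and 2, retuned DTC-OCO therefore keeps every backlog $O(\rho_0)$, and Buffer-and-Probe keeps it $O(\rho)$. Both are sublinear whenever $\tau(1+\Delta_f)=o(T)$, however the arrivals fluctuate.

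These results have three limitations. Costs that are redrawn in every slot, as in the simulations of [1], have $\Delta_f=\Theta(T)$, and our bounds are then linear. Theorem 6 does not rule out faster rates for a fixed topology or for smooth costs. The constants of Buffer-and-Probe grow very quickly with $C$, so its role is to establish the optimal rate, and we report no simulations.

## VII. Conclusions

For constraints with arbitrary additive arrivals, we determined the worst case of DTC-OCO under every constant tuning with equal initial decisions. Its two regularizers act through the single weight $\alpha\tau+\eta$. For fixed losses, retuning improves the guarantee from linear to $\Theta(\tau^{1/4}T^{3/4})$. With at least three constraints, a different algorithm reaches $\Theta(\sqrt{\tau T}+\tau^{C/(3C+6)}T^{2/3})$, and no dimension-free guarantee can be better. Loss variation adds $(\tau\Delta_fT^2)^{1/3}$ to both rates, up to the trivial bound $T$.

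## References

[1] J. Wang, B. Liang, M. Dong, G. Boudreau, and H. Abou-zeid, "Delay-tolerant constrained OCO with application to network resource allocation," *IEEE INFOCOM*, 2021. arXiv:2105.04005.

[2] T. Chen, Q. Ling, and G. B. Giannakis, "An online convex optimization approach to dynamic network resource allocation," arXiv:1701.03974.

[3] Q. Liu, W. Wu, L. Huang, and Z. Fang, "Simultaneously achieving sublinear regret and constraint violations for online convex optimization with time-varying constraints," arXiv:2111.07707.

[4] J. Wang, B. Yan, and Y. Liu, "Doubly-bounded queue for constrained online learning: Keeping pace with dynamics of both loss and constraint," arXiv:2412.10703.

[5] S. Supantha and A. Sinha, "Universal dynamic regret and constraint violation bounds for constrained online convex optimization," arXiv:2510.01867.

[6] M. Abdullah, G. Iosifidis, S. E. Elayoubi, and T. Chahed, "Dynamic optimistic constrained OCO with memory via delay equivalence," arXiv:2611.08302.

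[7] Y. Wan et al., "Non-stationary delayed online convex optimization: From full-information to bandit setting," arXiv:2305.12131.

[8] V. Valls, G. Iosifidis, D. J. Leith, and L. Tassiulas, "Online convex optimization with perturbed constraints," arXiv:1906.00049.

[9] N. Liakopoulos, A. Destounis, G. Paschos, T. Spyropoulos, and P. Mertikopoulos, "Cautious regret minimization: Online optimization with long-term budget constraints," *ICML*, 2019.

[10] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[11] M. J. Neely and H. Yu, "Online convex optimization with time-varying constraints," arXiv:1702.04783.

[12] O. Besbes, Y. Gur, and A. Zeevi, "Non-stationary stochastic optimization," *Operations Research*, 2015.

[13] H. Balasundaram, K. K. Mahendran, and R. Vaze, "Lower bound on the cumulative constrained violation for the OGD+Projection algorithm for constrained online convex optimization (COCO)," arXiv:2607.10808.

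[14] J. Langford, A. Smola, and M. Zinkevich, "Slow learners are fast," *NIPS*, 2009.

[15] J. Mallet-Paret, "Morse decompositions for delay-differential equations," *J. Differential Equations*, 1988.

[16] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization," *J. Complexity*, 1994.

[17] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford, "Complexity of highly parallel non-smooth convex optimization," arXiv:1906.10655.

[18] J. Duchi, S. Shalev-Shwartz, Y. Singer, and A. Tewari, "Composite objective mirror descent," *COLT*, 2010.

[19] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approximation Theory*, 1974.

[20] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *NIPS*, 2011.

[21] L. Mattner and B. Roos, "Maximal probabilities of convolution powers of discrete uniform distributions," arXiv:0706.0843.
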